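# Graph Community Detection from Graph-Dependent Coarse Measurements: A Spin Glass Threshold at Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse measurement merges the $n$ nodes of a graph into $m$ groups of size $r$ and reports the edge counts between groups. Consider the symmetric stochastic block model with a fixed number $K$ of equal communities and edge probabilities $p,q$. Ghoroghchian, Dasarathy and Draper showed that merging nodes of the same community multiplies the signal by $r$, provided the groups are chosen without looking at the edges. We determine what can be guaranteed when the groups, still pure and covering all nodes, may depend on the graph. For $m\to\infty$ and fixed $p/q$, the factor $r$ disappears: the exact recovery threshold is $n(\sqrt p-\sqrt q)^2/K=\log m$. For $m,r\to\infty$ and large constant degree, the threshold for beating random guessing is the ground state energy $\Lambda_K$ of the balanced Potts spin glass. Above it, one exhaustive-search estimator beats guessing for all such groupings. Below it, some grouping reduces the advantage of every estimator to a quantity that vanishes as the degree grows. For two communities the threshold is about $1.526$, in units where the Kesten–Stigum threshold is $1$.

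## 1 Introduction

Many networks are observed only after their nodes have been aggregated. Ghoroghchian, Dasarathy and Draper (2021), cited below as GDD, model this by drawing a fine graph $W$ from a stochastic block model (SBM) and observing the coarse graph $\tilde W=BWB^\intercal$. Each row of $B$ selects the $r$ fine nodes that form one coarse node, or *c-node*. Their strongest guarantee concerns pure c-nodes, each lying inside one community. It shows that coarsening helps: exact recovery is possible even at constant average degree, once $r\gg\log n$.

Their conditions on $B$ are combinatorial, but the analysis also treats $B$ as fixed before the edges are drawn. Groups are often computed from the graph itself, as in multilevel partitioning (Karypis and Kumar, 1998). We therefore ask how far the guarantee extends to *every* matrix that meets the combinatorial conditions.

A pure measurement cannot alter the number of edges within or between communities. It can, however, align the c-nodes with accidental cuts of the random graph. We show that these cuts can be made statistically indistinguishable from the true partition.

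**Contributions**: All results concern a fixed number of equal communities and pure c-nodes of equal size that cover the graph.

- For $m,r\to\infty$, we prove matching lower and upper bounds for beating random guessing, in the limit of large constant degree (Theorem 1). The threshold is a spin glass ground state energy. The lower bound holds however slowly $m$ and $r$ grow.
- For $m\to\infty$ and fixed $p/q$, we find the sharp exact recovery threshold for every $r$ (Theorem 2). It shows that the factor $r$ gained by GDD cannot be retained for graph-dependent measurements.

**Related Work**: GDD obtain their condition for pure c-nodes from the weighted SBM bounds of Jog and Loh (2015). Davison and Ward (2026) study one-sided aggregation, also with a fixed design. We know of no earlier recovery threshold for graph-dependent measurements.

Without coarsening, two communities can be estimated better than chance exactly above the Kesten–Stigum (KS) threshold (Mossel et al., 2015, 2018; Massoulié, 2014). The closest lower bound is that of Moitra et al. (2016). They show that an adversary making apparently helpful edge changes moves this threshold, and they give bounds on the new threshold that do not match. In contrast, arbitrary changes to $o(n)$ edges leave the threshold in place (Ding et al., 2021). Our adversary changes no edge. The estimates behind Theorem 2 are those of Abbe et al. (2016) and Zhang and Zhou (2016), applied at the scale of $r$ nodes.

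Dembo et al. (2017) and Sen (2018) related extremal cuts of sparse graphs to spin glasses, and we use their Gaussian comparison. Bates and Sohn (2023) give a Parisi formula for the balanced Potts model. We also borrow the interpolation of Guerra and Toninelli (2002), the multiple valleys argument of Chatterjee (2009), and Subag's (2018) use of many orthogonal states to strengthen concentration. One coupling step adapts randomness extraction from block sources (Chor and Goldreich, 1988; Impagliazzo et al., 1989).

## 2 Model

Fix $K\ge2$, and let $n=mr$ with $K$ dividing $m$. A labelling with values in $[K]$ is *balanced* if it uses each label equally often. The communities are given by a uniformly random balanced $x\in[K]^n$. Given $x$, distinct nodes are joined independently, with probability $p=\alpha f(n)$ inside a community and $q=\beta f(n)$ otherwise. Here $\alpha\ne\beta$ are positive constants. The adjacency matrix is $W$.

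**Definition 1.** A matrix $B\in\{0,1\}^{m\times n}$ is *admissible* if the supports of its rows partition $[n]$ into sets of size $r$, each contained in one community. We write $\theta_i$ for the community of c-node $i$. A *measurement rule* is a possibly randomized map from $(W,x)$ to an admissible $B$.

In the terminology of GDD, admissible matrices are $r$-homogeneous, balanced and CO-1, and they measure every node. Some coverage assumption is needed: at constant degree, a rule measuring a small fraction of the nodes could select only isolated ones.

An estimator $\hat\theta\in[K]^m$ sees $\tilde W=BWB^\intercal$. It may know the parameters and the rule. Its *agreement* is
$$\mathrm{ag}(\hat\theta,\theta)=\max_{\tau\in S_K}\frac1m\,|\{i:\hat\theta_i=\tau(\theta_i)\}|.$$
Guessing gives $1/K$, and exact recovery means agreement $1$.

**Definition 2.** The *cut estimator* returns a balanced $\hat\theta$ that maximizes $\sum_{i,j}\tilde W_{ij}\mathbf 1\{\hat\theta_i=\hat\theta_j\}$ if $p>q$, and minimizes it if $p<q$.

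Put $\kappa(c,c')=K\mathbf 1\{c=c'\}-1$. Let $G$ be an $n\times n$ GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Define
$$H_A(y)=\frac1{n(K-1)}\sum_{u,v}A_{uv}\kappa(y_u,y_v),\qquad \Lambda_K=\lim_{n\to\infty}\mathbb E\max_{y\text{ balanced}}H_G(y).$$
The limit exists and is positive (Lemma 1). It is the ground state energy of the balanced Potts spin glass.

For a map $\sigma$ from $[n]$, or a subset of it, to a finite set $\Sigma$, the *quotient* of a matrix $A$ is
$$Q_\sigma(A)_{st}=\frac1n\sum_{u:\,\sigma_u=s}\ \sum_{v:\,\sigma_v=t}A_{uv},\qquad s,t\in\Sigma .$$
We call $\sigma^{-1}(s)$ the *class* $s$. "Whp" means with probability tending to one as $n\to\infty$, and a random $o(1)$ term tends to zero in probability.

## 3 Recovery under graph-dependent measurements

### 3.1 Main Results

First take $f(n)=1/n$. The average degree and the signal strength are
$$d=\frac{\alpha+(K-1)\beta}{K},\qquad \lambda=\frac{\alpha-\beta}{K\sqrt d}.$$
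Thus $\mathbb E[W_{uv}\mid x]=(d+\lambda\sqrt d\,\kappa(x_u,x_v))/n$ for $u\neq v$, and the KS threshold is $|\lambda|=1$.

**Theorem 1.** Fix $K\ge2$, $\lambda\ne0$ and $\varepsilon>0$. There is $d_0$ such that the following holds for every fixed $d\ge d_0$.

(a) If $|\lambda|<\Lambda_K$ and $m,r\to\infty$, there is a measurement rule under which every estimator satisfies
$$\mathbb E\,\mathrm{ag}(\hat\theta,\theta)\le \frac1K+\varepsilon+o(1).$$

(b) If $|\lambda|>\Lambda_K$, then whp, simultaneously for all admissible $B$, the cut estimator satisfies
$$\mathrm{ag}(\hat\theta,\theta)\ge\frac1K+\frac{K-1}{K}\Big(1-\frac{\Lambda_K}{|\lambda|}\Big)-\varepsilon .$$

**Remark 1.** We have $\Lambda_2=2P_*$, where $P_*\approx0.7632$ is the Parisi constant of the Sherrington–Kirkpatrick model (Dembo et al., 2017). In general, $H_G(y)$ has variance $2/(n(K-1))$. The usual bound on a maximum of $K^n$ Gaussians then gives $\Lambda_K\le2\sqrt{\log K/(K-1)}$.

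Now allow any $f(n)$, and put $J=n(\sqrt p-\sqrt q)^2/K$.

**Theorem 2.** Fix $K,\alpha,\beta$ and $\varepsilon\in(0,1)$. Let $m\to\infty$, with $r\ge1$ arbitrary.

(a) If $J\le(1-\varepsilon)\log m$, there is a measurement rule under which every estimator achieves exact recovery with probability $o(1)$. This holds even if the estimator sees $W$ and $B$.

(b) If $J\ge(1+\varepsilon)\log m$, then whp the cut estimator achieves exact recovery for all admissible $B$ simultaneously.

Table 1 compares these conditions with the known ones. Its middle column is Theorem 2 of GDD with $n=mr$ and $f(n)\to0$.

**Table 1.** Recovery conditions.

| Task | Fine graph | $B$ independent of the edges (sufficient) | Worst admissible $B$ (this paper) |
|---|---|---|---|
| Exact recovery | $J>\log n$ | $rJ>\log m$ | $J>\log m$ |
| Beating guessing, $K=2$, large $d$ | $\lambda^2>1$ | any $\lambda\neq0$, if $r\gg\log n$ | $\lambda^2>4P_*^2\approx2.33$ |

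We note three consequences.

1. Take $K=2$, $\lambda=1.5$, $d$ large, $m\to\infty$ and $r\gg\log n$. The fine graph is above the KS threshold, and every admissible $B$ chosen independently of the edges gives exact recovery whp. Yet some rule holds the expected agreement of every estimator below $0.51$.
2. For $K\ge11$, Remark 1 gives $\Lambda_K<1$. At large degree, the communities then survive every admissible coarsening at some signal strengths below the KS threshold.
3. Admissible matrices satisfy the CO-$\nu$ constraint of GDD for every $\nu$. Both lower bounds therefore apply to the worst case over those larger classes.

### 3.2 Proof Techniques

The main work is Theorem 1(a). We construct $k$ nearly independent labellings of the c-nodes that explain the same coarse graph equally well. Put $\Sigma=[K]^k$, and fix $x$, which loses nothing by symmetry. Throughout, $d$ is large enough that $\alpha,\beta\in[d/2,2d]$.

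#### 3.2.1 Stage one: Forging communities

We find $k-1$ false partitions of the fine graph that imitate the true one. It is not enough for them to have the right cut size. The edge counts between all intersections of their parts must also be symmetric in the $k$ partitions.

**Proposition 1.** Let $0<|\lambda|<\Lambda_K$ and $k\ge2$, and fix $d\ge d_0(K,\lambda,k)$. There are $\delta_0>0$ and a random $\sigma\in\Sigma^n$, with first coordinate $x$, such that whp:

- (P1) Every class has $n/|\Sigma|+o(n)$ nodes.
- (P2) $Q_\sigma(W)_{st}=w_{st}+o(1)$, where $w_{st}=|\Sigma|^{-2}\big(d+\lambda\sqrt d\sum_{j=1}^k\kappa(s_j,t_j)\big)$.
- (P3) Every class contains at least $\delta_0n$ isolated nodes. Any two classes, equal or not, are joined by at least $\delta_0n$ isolated edges.

An isolated edge is a connected component with two nodes.

#### 3.2.2 Stage two: Making the coarse graphs identical

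Property (P2) concerns finitely many approximate counts, whereas the estimator sees $m^2$ exact ones. We remove the remaining information in two steps. Random grouping inside the classes erases it up to $o(n)$ edges. Isolated edges, which can be placed freely, then repair the difference.

Fix $z:[m]\to\Sigma$ that takes each value $m/|\Sigma|+O(1)$ times and whose coordinates $z^1,\dots,z^k$ are all balanced. To obtain it, use all values equally often and give the remaining c-nodes values $(c,\dots,c)$. We call $z_i$ the *type* of c-node $i$.

**Proposition 2.** In the setting of Proposition 1, let $m,r\to\infty$. There are rules $\mathcal R_1,\dots,\mathcal R_k$ such that $\mathcal R_j$ always gives $\theta=z^j$, and the $k$ laws of $\tilde W$ are within $o(1)$ of each other in total variation.

*Proof of Theorem 1(a).* Take $k\ge\max(2,\varepsilon^{-2})$, and use $\mathcal R_j$ with $j$ uniformly random. By Proposition 2, it suffices to bound $\frac1k\sum_j\mathrm{ag}(\hat\theta,z^j)$ for an arbitrary fixed $\hat\theta$. For any permutations $\tau_j$,
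$$\frac1{km}\sum_{j,i}\mathbf 1\{\hat\theta_i=\tau_j(z^j_i)\}\le\frac1m\sum_i\max_c\frac{|\{j:\tau_j(z_i^j)=c\}|}{k}.$$
Up to $O(1/m)$, the right side is the expected largest frequency among $k$ independent uniform samples from $[K]$. The variances of these frequencies sum to at most $1/k$, so this expectation is at most $1/K+k^{-1/2}$. ∎

The remaining proofs are in the supplementary materials.

## 4 Conclusion and Future Work

Purity of the c-nodes does not by itself preserve communities. At large constant degree, and with $m,r\to\infty$, the worst pure measurement leaves an advantage bounded away from zero if $|\lambda|>\Lambda_K$, and a vanishing one if $|\lambda|<\Lambda_K$.

Theorem 1 takes $n\to\infty$ before $d\to\infty$. It does not show that the advantage is exactly zero at a fixed degree, and its lower bound does not cover bounded $r$. The rule in Theorem 1(a) and the cut estimator both use exhaustive search. Efficient versions of either remain open.

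# Supplementary Materials

## A More on Stage one in Sec. 3.2.1

We use three standard facts about the GOE.

- Whp $\|G\|_{\rm op}\le3$. On this event, changing $o(n)$ labels changes a quotient of $G$ by $o(1)$.
- Functions of $G$ that are $O(1)$-Lipschitz in the Frobenius norm fluctuate by $O(n^{-1/2})$.
- If $\mathbb P(G\in\mathcal A)\ge1/2$, then $\mathbb P(\mathrm{dist}_F(G,\mathcal A)>\varrho)\le e^{-n\varrho^2/4}$, by Gaussian isoperimetry.

### A.1 Many independent near-optimal partitions

For $K=2$, the next lemma is essentially Chatterjee's theorem on multiple valleys, and Step 3 follows his argument.

**Lemma 1.** The limit $\Lambda_K$ exists and is positive. For every $L$ and $\eta>0$, whp there are balanced $y^1,\dots,y^L$ such that, for all $c,c'$ and $\ell\ne\ell'$,
$$\Big|Q_{y^\ell}(G)_{cc'}-\frac{\Lambda_K\kappa(c,c')}{K^2}\Big|\le\eta,\qquad \Big|\frac{|\{u:y^\ell_u=c,\ y^{\ell'}_u=c'\}|}{n}-\frac1{K^2}\Big|\le\eta .$$

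*Proof.* Choose $e_1,\dots,e_K\in\mathbb R^{K-1}$ with $\langle e_c,e_{c'}\rangle=\kappa(c,c')$. For balanced $y$, let $Y$ have rows $e_{y_u}/\sqrt n$. Then $Y^\intercal Y=I$ and $Y^\intercal\mathbf 1=0$. Put $S_y=Y^\intercal GY$, so that $\operatorname{tr}S_y=(K-1)H_G(y)$. For symmetric $M$, define
$$F_n(M)=\frac1n\,\mathbb E\log\sum_{y\text{ balanced}}e^{n\operatorname{tr}(MS_y)} .$$
The exponents at $y$ and $y'$ have covariance $2n\operatorname{tr}(MRMR^\intercal)$, where $R=Y^\intercal Y'$ and $\|R\|_{\rm op}\le1$.

Gaussian interpolation gives the following comparison. Let $X,X'$ be centered Gaussian vectors whose covariances satisfy $\operatorname{Cov}X\le\operatorname{Cov}X'+\delta$ entrywise, and whose variances satisfy $\operatorname{Var}X_y\ge\operatorname{Var}X'_y-\delta$. Then
$$\mathbb E\log\sum_y e^{X_y}\ge\mathbb E\log\sum_y e^{X'_y}-\delta.\tag{1}$$

*Step 1: the limit.* Split the nodes into two blocks and keep only the labellings balanced on each. Then $R$ is the weighted average of the two block overlaps. By convexity of $\|R\|_F^2$ and (1), $nF_n(\gamma I)$ is superadditive for each $\gamma>0$, so $F_n(\gamma I)$ converges. Moreover,
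$$0\le F_n(\gamma I)-\gamma\,\mathbb E\max_y\operatorname{tr}S_y\le\log K .$$
Letting $\gamma\to\infty$ shows that $n\,\mathbb E\max_yH_G(y)$ is superadditive too. It is positive at $n=2K$. Hence $\Lambda_K$ exists and is positive.

*Step 2: one partition.* Draw $y$ from the Gibbs measure proportional to $e^{n\gamma\operatorname{tr}S_y}$. With probability at least $1-e^{-n}$, $\operatorname{tr}S_y$ is within $(1+\log K)/\gamma$ of its maximum. We show that the traceless part of $S_y$ is $o(1)$.

Let $A$ be symmetric and traceless with $\|A\|_F\le1$, and let $0<\epsilon\le1$. Each $\tau\in S_K$ acts on $\mathbb R^{K-1}$ by the orthogonal map $O_\tau e_c=e_{\tau(c)}$. This action is irreducible, so the matrices $O_\tau AO_\tau^\intercal$ average to zero. Put $M_\tau=\gamma I+\epsilon O_\tau AO_\tau^\intercal$. The value $F_n(M_\tau)$ does not depend on $\tau$.

Take $K!$ independent systems of size $n$, one for each $M_\tau$. Compare them with one system of size $K!\,n$ and matrix $\gamma I$, restricted to labellings balanced on each block. Let the block overlaps $R_\tau$ have average $\bar R$, and put $\zeta^2=\operatorname{avg}_\tau\|R_\tau-\bar R\|_F^2$. The term linear in $\epsilon$ vanishes when every $R_\tau$ is replaced by $\bar R$, so
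$$\operatorname{avg}_\tau\operatorname{tr}(M_\tau R_\tau M_\tau R_\tau^\intercal)=\gamma^2\|\bar R\|_F^2+\gamma^2\zeta^2+O(\epsilon\zeta+\epsilon^2).$$
This is at least $\gamma^2\|\bar R\|_F^2-O(\epsilon^2)$. When $y=y'$ we have $\zeta=0$, and it equals $\gamma^2\|\bar R\|_F^2+O(\epsilon^2)$. By (1) and Step 1, for some $C=C(K,\gamma)>0$,
$$F_n(\gamma I+\epsilon A)\le F_{K!n}(\gamma I)+C\epsilon^2=F_n(\gamma I)+C\epsilon^2+o(1).$$
By concentration, whp the Gibbs mean of $e^{n\epsilon\operatorname{tr}(AS_y)}$ is at most $e^{2Cn\epsilon^2}$. Markov's inequality gives $\operatorname{tr}(AS_y)\le3C\epsilon$ whp. Since $\epsilon$ and $A$ are arbitrary, $S_y=H_G(y)I+o(1)$.

The indicator of $\{y_u=c\}$ is $(\mathbf 1+\sqrt n\,Ye_c)/K$. The Gibbs measure depends only on the compression of $G$ to $\mathbf 1^\perp$, which is independent of $G\mathbf 1$. The terms of the quotient involving $G\mathbf 1$ are therefore $o(1)$, and
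$$K^2Q_y(G)_{cc'}=e_c^\intercal S_ye_{c'}+o(1)=\Lambda_K\kappa(c,c')+O(1/\gamma)+o(1).\tag{2}$$

*Step 3: many partitions.* Let $G^\ell=\sqrt\rho\,G+\sqrt{1-\rho}\,\tilde G^\ell$, with independent copies $\tilde G^\ell$ of $G$. Draw $y^\ell$ from the Gibbs measure of $G^\ell$, independently given the matrices. Let $R$ be the overlap of $y^1$ and $y^2$, and put $\phi_n(\rho)=\mathbb E\|R\|_F^2$. We claim that $\phi_n(\rho)\to0$ for every $\rho<1$.

The number $\phi_n(\rho)$ is the expected inner product of the Gibbs means of $YY^\intercal$ under $G^1$ and $G^2$. The Hermite expansion gives $\phi_n(\rho)=\sum_jc_{n,j}\rho^j$, with $c_{n,j}\ge0$ and $\sum_jc_{n,j}\le K-1$. So it suffices to prove the claim for one $\rho>0$.

Write $V(y,y')=2n\gamma^2\|Y^\intercal Y'\|_F^2\ge0$ and $V=V(y^1,y^2)$. Let $\bar y^1,\bar y^2$ be second samples from the same two Gibbs measures. For $t\ge0$, Gaussian integration by parts gives
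$$\partial_\rho\mathbb E e^{tV}=\mathbb E\,e^{tV}\big[V-V(y^1,\bar y^2)-V(\bar y^1,y^2)+V(\bar y^1,\bar y^2)\big]\le2\,\mathbb E\,Ve^{tV}.$$
The inequality drops the negative terms. It also uses that, given the matrices, the last term is an independent copy of $V$, and that $V$ and $e^{tV}$ are positively correlated. Hence $\mathbb Ee^{(t_0-2\rho)V}$ is nonincreasing in $\rho\in[0,t_0/2]$.

At $\rho=0$, the labellings are independent and uniform. The entries of $\sqrt nR$ are then sub-Gaussian, by Hoeffding's inequality for sampling without replacement. So $\mathbb Ee^{t_0V}=O(1)$ for a small $t_0\in(0,1)$. It follows that $\phi_n(t_0/4)=O(1/n)$, which proves the claim.

The joint frequencies of $y^1,y^2$ are $K^{-2}(1+e_c^\intercal Re_{c'})$, so the second assertion of the lemma holds. Whp $\|G^\ell-G\|_{\rm op}\le6\sqrt{1-\rho}$. The first assertion follows from (2) on taking $\gamma$ large and $\rho$ close to $1$. ∎

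### A.2 Refining every partition at once

Let $\sigma\in\Sigma^n$ have class frequencies $\nu_s$. Call $y\in[K]^n$ *$\eta$-good* for $(G,\sigma)$ if each class $(s,c)$ of $(\sigma,y)$ has frequency within $\eta$ of $\nu_s/K$, and
$$\Big|Q_{(\sigma,y)}(G)_{(s,c),(t,c')}-\frac{Q_\sigma(G)_{st}+\Lambda_K\nu_s\nu_t\kappa(c,c')}{K^2}\Big|\le\eta\quad\text{for all }s,t,c,c'.\tag{3}$$

**Lemma 2.** Fix a finite set $\Sigma$ and $\eta>0$. Whp, every $\sigma\in\Sigma^n$ has an $\eta$-good $y$.

*Proof.* Fix $\sigma$. For $\iota=(s,c,t,c')$, put
$$T^y_\iota=\tfrac1n\big(\mathbf 1_{(s,c)}\mathbf 1_{(t,c')}^\intercal-K^{-2}\mathbf 1_s\mathbf 1_t^\intercal\big),$$
where the vectors are class indicators. Then $\|T_\iota^y\|_F\le1$, and (3) depends on $G$ only through $\langle G,T_\iota^y\rangle$. Let $\mathcal A$ be the set of matrices that have $L$ labellings $y^1,\dots,y^L$, all $\eta/2$-good, with
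$$|\langle T^{y^\ell}_\iota,T^{y^{\ell'}}_\iota\rangle|\le1/L\qquad\text{for all }\iota\text{ and }\ell\ne\ell'.$$

We first show that $\mathbb P(G\in\mathcal A)\to1$, uniformly in $\sigma$. By permutation invariance of $G$, we may replace $\sigma$ by an independent uniform rearrangement of it. This can be coupled with i.i.d. labels of law $\nu$ so that the two differ in $O(\sqrt n)$ places on average.

Condition on $G$ and on the labellings of Lemma 1, taken with a small accuracy $\eta'$. For i.i.d. labels and any matrix $A$ with $\|A\|_{\rm op}\le3$,
$$\operatorname{Var}(\mathbf 1_s^\intercal A\mathbf 1_t)=O(\|A\|_F^2+\|A\mathbf 1\|^2+\|A^\intercal\mathbf 1\|^2)=O(n).$$
The mean is $\nu_s\nu_t\mathbf 1^\intercal A\mathbf 1+O(\sum_u|A_{uu}|)$. Apply this to the blocks of $G$ cut out by $y^\ell$, noting that $\sum_u|G_{uu}|=o(n)$. We get
$$Q_{(\sigma,y^\ell)}(G)_{(s,c),(t,c')}=\nu_s\nu_tQ_{y^\ell}(G)_{cc'}+o(1),\qquad Q_\sigma(G)=o(1).$$
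The classes of $(\sigma,y^\ell)$ have frequencies $\nu_s/K+o(1)$. Those of $(\sigma,y^\ell,y^{\ell'})$ have frequencies $\nu_s/K^2+O(\eta')+o(1)$. Expanding the inner product gives $\langle T^{y^\ell}_\iota,T^{y^{\ell'}}_\iota\rangle=O(\eta')+o(1)$. So $G\in\mathcal A$ whp if $\eta'$ is small.

Now let $G=G'+\Delta$ with $G'\in\mathcal A$ and $\|\Delta\|_F^2\le\varrho^2:=\eta^2L/(8K^2|\Sigma|^2)$. For each $\iota$, the Gram matrix of the $T_\iota^{y^\ell}$ has norm at most $2$. Hence
$$\sum_{\ell}\sum_\iota\langle\Delta,T_\iota^{y^\ell}\rangle^2\le2K^2|\Sigma|^2\varrho^2=L\eta^2/4 .$$
Some $\ell$ thus has $|\langle\Delta,T_\iota^{y^\ell}\rangle|\le\eta/2$ for all $\iota$, and this $y^\ell$ is $\eta$-good for $G$.

By isoperimetry, $\sigma$ has no good labelling with probability at most $e^{-n\varrho^2/4}$. Choose $L$ so that $\varrho^2/4>\log|\Sigma|$, and take a union bound over $\sigma$. ∎

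### A.3 Transfer to the sparse graph

Put $Z=(W-\mathbb EW)/\sqrt d$, with $x$ fixed.

**Lemma 3.** Let $\mathcal F$ be a nonempty family of maps from a fixed subset of $[n]$ to a finite set $\Sigma$. Let $\psi$ have bounded derivatives of orders one to three, and put $\Psi(A)=\max_{\sigma\in\mathcal F}\psi(Q_\sigma(A))$. Then whp $|\Psi(Z)-\Psi(G)|\le Cd^{-1/6}$, where $C$ depends only on $\psi,\Sigma,K,\lambda$.

*Proof.* Deleting the diagonal of $G$ changes $\Psi$ by $O(n^{-1/2})$ in expectation. For $\gamma\ge1$, the function
$$\frac1{\gamma n}\log\sum_{\sigma\in\mathcal F} e^{\gamma n\psi(Q_\sigma(A))}$$
is within $\gamma^{-1}\log|\Sigma|$ of $\Psi(A)$. Its $j$th derivative in one symmetric pair of entries is $O(\gamma^{j-1}/n)$ for $j\le3$.

The variables $Z_{uv}$ and $G_{uv}$ are centered. For large $n$, their variances differ by $O(1/(n\sqrt d))$, and their third absolute moments are of at most this order. Replacing the entries one at a time and using Taylor's formula gives
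$$|\mathbb E\Psi(Z)-\mathbb E\Psi(G)|=O(\gamma^{-1}+\gamma^2/\sqrt d)+o(1).$$
Take $\gamma=d^{1/6}$. Finally, $\Psi$ is $O(1/n)$-Lipschitz in each entry, so both variances are $O(1/n)$ by the Efron–Stein inequality. ∎

### A.4 Proof of Proposition 1

Here $\Sigma=[K]^k$. Define
$$Q^*_{st}=\lambda|\Sigma|^{-2}\sum_{j=2}^k\kappa(s_j,t_j).$$
Given (P1), property (P2) is equivalent to $Q_\sigma(Z)=Q^*+o(1)$. We get close to $Q^*$ on one part of the graph and correct the error on the rest.

*Step 1: approximation.* Put $a=(|\lambda|/\Lambda_K)^{2/3}<1$. Fix a set $V_1$ of $an+O(1)$ nodes on which $x$ is balanced and whose size is divisible by $|\Sigma|$. Let $V_2$ be its complement. Let $\mathcal F$ consist of the maps $V_1\to\Sigma$ with first coordinate $x$ and equal class sizes.

The restriction of $\operatorname{sign}(\lambda)G$ to $V_1$ is $\sqrt{|V_1|/n}$ times a GOE matrix. Start from the labelling $x$, whose quotient is $o(1)$. Apply Lemma 2 to this GOE matrix $k-1$ times, with $\eta\to0$ slowly, and then change $o(n)$ labels to equalize the classes. Our normalization multiplies the quotients by $a^{3/2}+o(1)$. So whp some $\sigma\in\mathcal F$ has $Q_\sigma(G)=Q^*+o(1)$.

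Apply Lemma 3 with $\psi(Q)=-(1+\|Q-Q^*\|_F^2)^{1/2}$. Whp there is $\sigma\in\mathcal F$, depending only on the edges inside $V_1$, such that
$$E:=Q^*-Q_\sigma(Z)\quad\text{satisfies}\quad\|E\|_F=O(d^{-1/12}).$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^\Sigma$ onto the functions of $s_1$. We have $\Pi Q^*\Pi=0$. The entries of $\Pi Q_\sigma(Z)\Pi$ are normalized sums of $Z$ over fixed blocks, so they are $o(1)$. Thus $E'=\frac12(I-\Pi)E(I+\Pi)$ satisfies
$$\Pi E'=0,\qquad E'+E'^\intercal=E-\Pi E\Pi=E+o(1).$$

*Step 2: correction.* Condition on the edges inside $V_1$. For $v\in V_2$ and $t\in\Sigma$, put
$$h_v(t)=\sum_{u\in V_1:\,\sigma_u=t}Z_{uv},\qquad g_v(t)=\operatorname{sign}h_v(t)-\mathbb E\operatorname{sign}h_v(t).$$
The $h_v(t)$ are independent and centered. For large $d$ and $n$, they have variance at least $a/(4|\Sigma|)$ and bounded fourth moments. So $\mu_{x_v,t}:=\mathbb E|h_v(t)|$ is bounded below uniformly in $d$.

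Independently for each $v\in V_2$, choose its class $s$ among those with $s_1=x_v$, with probability
$$\frac K{|\Sigma|}+\frac K{1-a}\sum_t\frac{E'_{st}}{\mu_{s_1,t}}\,g_v(t).$$
These numbers sum to one because $\Pi E'=0$. For large $d$, each is at least $K/(2|\Sigma|)$.

Since $\mathbb Eg_v(t)=0$, the law of large numbers gives (P1). For $s_1=x_v$ we also have
$$\mathbb E[\mathbf 1\{\sigma_v=s\}h_v(t)]=\frac{K}{1-a}E'_{st}.$$
Each community has $(1-a)n/K+O(1)$ nodes in $V_2$. The pairs between $V_1$ and $V_2$ therefore contribute $E'+E'^\intercal+o(1)$ to $Q_\sigma(Z)$. The pairs inside $V_2$ are independent of $\sigma$ and contribute $o(1)$. This proves (P2).

By a second moment calculation, the graph induced on $V_2$ whp has linearly many isolated nodes in each community, and linearly many isolated edges for each pair of communities. Independently of this graph and of the other nodes, each $v\in V_2$ has no neighbor in $V_1$ and receives any prescribed class with $s_1=x_v$ with probability bounded below. This proves (P3). ∎

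## B More on Stage two in Sec. 3.2.2

We prove Proposition 2 by coupling $k$ copies of the model so that their coarse graphs coincide whp. Implicit constants may now depend on $d$. Put $D=\lfloor r^{1/3}\rfloor\to\infty$ and $\delta=\delta_0/(8|\Sigma|^2)$. Let $N$ be the number of edges.

### B.1 Sorting the edges

Call a node *heavy* if its degree exceeds $D$. Let $F$ be the set of edges at heavy nodes, and let $U$ be the set of their endpoints. The expected number of paths of length one or two starting at a heavy node is $o(n)$. So whp $|U|=o(n)$, and only $o(n)$ edges touch $U$.

By (P1)–(P3), whp we can make the following choices.

1. For each ordered pair $(s,t)$, reserve $\lfloor\delta n\rfloor$ isolated edges joining classes $s$ and $t$, all distinct. These are the *spare* edges. Together they have at most $\delta_0n/4$ endpoints.
2. Put $b=\lfloor(|\Sigma|^{-1}-\delta_0/2)n/D\rfloor$. In each class $s$, choose a set $A_s$ of exactly $bD$ nodes. It avoids $U$ and the spare edges, and it contains all other non-isolated nodes of the class.
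3. For each ordered pair $(s,t)$, choose $N_{st}=\lfloor(w_{st}/2-\delta-\epsilon_n)n\rfloor$ edges, oriented from $A_s$ to $A_t$ and all distinct. Here $\epsilon_n\to0$ slowly and is deterministic. These are the *listed* edges. All but $o(n)$ of the non-spare edges are listed.

Condition on the event that these choices are possible, that the $o(n)$ bounds hold at a fixed rate, and that $N\le dn$. This changes the law by $o(1)$ in total variation.

Write the $N'=\sum N_{st}$ listed edges as $e_1,\dots,e_{N'}$. The pairs $(s,t)$ come in a fixed order, and the order within each pair is uniformly random. Let $\mathcal S$ record $\sigma$, the sets $U$ and $A_s$, and the unlisted edges. It determines $N$ and $F$.

### B.2 Random grouping

Split each $A_s$ uniformly at random into $b$ numbered *cells* of size $D$, and say that these cells have type $s$. Let $h(e)$ be the ordered pair of cells containing the endpoints of $e$.

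**Lemma 4.** One can construct independent $\xi_1,\dots,\xi_{N'}$, independent of $\mathcal S$, such that each $\xi_i$ is uniform on the $b^2$ pairs of cells of the types of $e_i$, and $\mathbb E|\{i:h(e_i)\ne\xi_i\}|=o(n)$.

*Proof.* Let $\mathsf H$ denote entropy. A graph with $N$ edges has probability at most $2(2d/n)^N$, so $\mathsf H(W)\ge\mathbb EN\log n-O(n)$. There are at most $n^{2t}/t!\le n^te^n$ sets of $t$ edges, so $\mathsf H(\mathcal S)\le\mathbb E(N-N')\log n+O(n)$. The random ordering adds $\sum\log N_{st}!=N'\log n-O(n)$. Hence
$$\mathsf H(e_1,\dots,e_{N'}\mid\mathcal S)\ge2N'\log n-O(n).$$
Let $\mu_i$ be the law of $e_i$ given $\mathcal S$ and $e_1,\dots,e_{i-1}$. The last bound says that $\sum_i\mathbb E\log(n^2\mu_i(e_i))\le O(n)$. The negative part of each logarithm has expectation at most $1/e$. By Markov's inequality,
$$\sum_i\mathbb P\big(\mu_i(e_i)>\sqrt D/n^2\big)=O(n/\log D)=o(n).\tag{4}$$

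Let $\mu$ be the restriction of $\mu_i$ to its atoms of mass at most $\sqrt D/n^2$, and let $|\mu|$ be its total mass. It is independent of the cells, given $\mathcal S$. Consider the probability that $h(e)=h(e')$, for ordered pairs $e,e'$ in its support.

- If they involve four distinct nodes, this probability is at most $b^{-2}$.
- If they are distinct but share a node, it is at most $b^{-1}$. Such $(e,e')$ have $\mu\otimes\mu$-mass at most $4\sqrt D/n$.
- The case $e=e'$ has mass at most $\sqrt D/n^2$.

Let $h_*\mu$ be the image of $\mu$. By Cauchy–Schwarz and $b\le n/D$,
$$\mathbb E_h\big\|h_*\mu-|\mu|\,\mathrm{Unif}\big\|_1^2\le b^2\,\mathbb E_h\|h_*\mu\|_2^2-|\mu|^2\le5/\sqrt D .$$
Together with (4), this gives $\sum_i\mathbb E\,\mathrm{TV}(h_*\mu_i,\mathrm{Unif})=o(n)$.

Now proceed in the order $i=1,2,\dots$. Given $\mathcal S$, the cells and the past, couple $h(e_i)$ maximally with a uniform $\xi_i$, using fresh randomness. The conditional law of $e_i$ is still $\mu_i$, so the lemma follows. ∎

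### B.3 Proof of Proposition 2

*Step 1: coupling the copies.* Let $\xi$ be the multigraph on the cells $\Sigma\times[b]$ formed by the $\xi_i$. Its law is invariant under permutations of the $k$ coordinates of $\Sigma$, because $w_{st}$ is. It is independent of $(N,F)$.

Take $k$ copies of the whole construction, with the same $x$. In copy $j$, rename the classes and cells by exchanging coordinates $1$ and $j$. The triple $(N,F,\xi)$ has the same law in every copy. We can therefore couple the copies so that they share this triple. They then also share $U$ and the set of heavy nodes.

Make each $u\in U$ a cell by itself, of type $(x_u,\dots,x_u)$. All copies now have the same set of cells, and the following holds:

$(*)$ In copy $j$, a cell of type $s$ contains only nodes of community $s_j$.

*Step 2: repairing the differences.* Let $M^j$ be the multigraph on the cells formed by the non-spare edges of copy $j$, with loops allowed. Whp each $M^j$ differs from $\xi$ in $o(n)$ edges. Let $M=\max_jM^j$, taken entrywise. Then $M-M^j$ has $o(n)$ edges. None of them touches a heavy node, because the edges at heavy nodes are the same in all copies.

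For each edge of $M-M^j$, joining cells of types $s$ and $t$, take an unused spare edge of copy $j$ between classes $s$ and $t$. Add its endpoints to these cells. There are enough spare edges, and $(*)$ is preserved. Every copy now induces the multigraph $M$.

Each copy has exactly $N-|M|$ unused spare edges, where $|M|$ is the number of edges of $M$. List and orient them arbitrarily. Suppose that the $i$th one joins communities $c_j$ and $c'_j$ in copy $j$. Create two new cells, of types $(c_1,\dots,c_k)$ and $(c'_1,\dots,c'_k)$, and put its endpoints there in every copy.

Property $(*)$ still holds. All non-isolated nodes now lie in cells, and all copies induce the same multigraph on the cells.

*Step 3: forming the c-nodes.* Let the *weight* of a cell be its largest size over the copies. A cell other than a heavy node has degree at most $D^2$ in each $M^j$. Every weight is therefore at most $D+kD^2=o(r)$. The cells of any one type have total weight at most
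$$bD+|U|+\delta_0n/4+o(n)\le(|\Sigma|^{-1}-\delta_0/4)\,n+o(n).$$
There are $m/|\Sigma|+O(1)$ c-nodes of each type, each of capacity $r$. Pack the cells greedily into the c-nodes of their type, in the same way in all copies. This wastes $o(r)$ capacity per c-node. Since $m\to\infty$, all cells fit.

In copy $j$, the c-nodes with $z_i^j=c$ have $n/K$ places in total. By $(*)$ they contain only nodes of community $c$. The unplaced nodes of that community are isolated, and they fill the free places exactly.

This gives an admissible matrix with $\theta=z^j$ in copy $j$, and the same $\tilde W$ in all copies. When the construction fails, use any admissible matrix with $\theta=z^j$. Let $\mathcal R_j$ draw $B$ from its conditional law given $W$ in copy $j$, with the same fallback for graphs outside the support. The graph in each copy is within $o(1)$ of the SBM in total variation, so the proposition follows. ∎

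## C Remaining Proofs

For balanced $y\in[K]^n$, put
$$\Omega_{cc'}=\frac Kn|\{u:x_u=c,\ y_u=c'\}|.$$
This matrix is doubly stochastic, hence a convex combination of permutation matrices. Taking the inner product of that combination with $\Omega$ gives
$$\|\Omega\|_F^2\le K\,\mathrm{ag}(y,x).\tag{5}$$
A balanced labelling of the c-nodes lifts to a balanced labelling of the fine nodes, with the same agreement and the same cut objective. The lift of $\theta$ is $x$.

### C.1 Proof of Theorem 1(b)

Take $\lambda>0$; the other case is symmetric. Uniformly over balanced $y$,
$$\frac{H_W(y)}{\sqrt d}=\lambda\,\frac{\|\Omega\|_F^2-1}{K-1}+H_Z(y)+O(1/n).$$
The quantity $H_Z(y)$ is a linear function of $Q_y(Z)$. By Lemma 3, whp $\max_yH_Z(y)\le\Lambda_K+Cd^{-1/6}+o(1)$. Also $H_Z(x)=o(1)$.

For any admissible $B$, the lift $y$ of the cut estimator satisfies $H_W(y)\ge H_W(x)$. Hence
$$\frac{\|\Omega\|_F^2-1}{K-1}\ge1-\frac{\Lambda_K+Cd^{-1/6}+o(1)}{\lambda},$$
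and (5) completes the proof. ∎

### C.2 Proof of Theorem 2(a)

Here $np$ and $nq$ are $O(\log m)$. Let $T$ consist of $n_0=\lfloor n/\log^2m\rfloor$ uniformly random nodes from each of communities $1$ and $2$. Call $v\in T$ *neutral* if it has no neighbor in $T$ and equally many neighbors in these two communities.

Put $n'=n/K-n_0$, $\mu=n'\sqrt{pq}$ and $j=\lfloor\mu\rfloor$. The probability that $v$ has exactly $j$ neighbors outside $T$ in each of the two communities is
$$(1+o(1))\,e^{-n'(\sqrt p-\sqrt q)^2}\Big(\frac{e^{-\mu}\mu^j}{j!}\Big)^2\ge\frac{c\,e^{-J}}{\log m}$$
for a constant $c>0$. These events are independent of each other and of the edges inside $T$. Whp there are only $o(n_0)$ edges inside $T$. So whp each of the two communities has at least $c'rm^{\varepsilon}/\log^3m$ neutral nodes. This exceeds $Lr$, where $L=\lfloor m^{\varepsilon/2}\rfloor$.

On this event, the rule forms $L$ uniformly random c-nodes from the neutral nodes of each of the two communities. It numbers them $1,\dots,2L$ in random order. It groups the other nodes by a fixed procedure that uses only their own labels. Off this event, it uses any admissible matrix.

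Permute the labels of these $2L$ c-nodes. The labelling stays balanced and the number of within-community edges is unchanged, so the likelihood of $W$ is unchanged. The neutral set and its number of members in each community are unchanged as well. The probabilities of choosing $T$ and $B$ are therefore also unchanged.

Given $W$, $B$, $T$ and all other labels, the labels of these c-nodes are thus uniform over $\binom{2L}{L}$ possibilities. Exact recovery has probability at most $K!/\binom{2L}L+o(1)=o(1)$. ∎

### C.3 Proof of Theorem 2(b)

Let $y$ be balanced and at Hamming distance $h$ from $x$, after the best relabelling. Let $\Gamma$ count the pairs of nodes that are together in $x$ and apart in $y$. Equally many pairs are together in $y$ and apart in $x$. The Bhattacharyya bound shows that $y$ scores at least as well as $x$ with probability at most
$$\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^{2\Gamma}\le e^{-\Gamma KJ/n}.$$

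Pairing the moved and unmoved nodes of each community gives $\Gamma\ge h(n/K-h)$. By (5), we also have
$$\Gamma=\tfrac12(n/K)^2(K-\|\Omega\|_F^2)\ge \frac{nh}{2K}.$$

For every admissible $B$, an incorrect labelling of the c-nodes lifts to some $y$ with $h\ge r$. For such $h$, the number of labellings at distance $h$ is at most $(eKn/h)^h\le(eKm)^h$. Choose $\eta>0$ with $(1-K\eta)(1+\varepsilon)\ge1+\varepsilon/2$. Use the first bound on $\Gamma$ for $h\le\eta n$ and the second for $h>\eta n$. The probability that any $y$ with $h\ge r$ scores at least as well as $x$ is at most
$$\sum_{h\ge r}\big(eKm^{-\varepsilon/2}\big)^h+K^ne^{-\eta nJ/2}=o(1).$$
This event does not involve $B$, so the conclusion holds for all admissible matrices at once. ∎
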